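# What Can Online BP Training Compute With Vanishing Learning Rates?

Claude

*Autonomous unpublished manuscript*

***Abstract*—With learning rates that are square summable but not summable, online backpropagation (BP) training is usually analyzed as a small perturbation of gradient flow. We show that this picture can fail when the weights are not assumed to be bounded. We consider a tanh network with one hidden neuron, the squared error, a fixed cyclic order, and learning rates of order $m^{-\alpha}$ with $1/2<\alpha<2/3$. The first theorem is a universality result. For each such $\alpha$, each dimension and each degree, one finite rational training set reproduces every bounded forward solution of every polynomial differential equation of that dimension and degree. From suitable initial weights, ratios of weights follow the solution forever, on a logarithmic time scale, with an error that tends to zero. The second theorem concerns rational $\alpha$ and computable rates. For one fixed rational training set, no algorithm can decide from rational initial weights whether the weights converge, or whether they stay bounded. In all the runs constructed, the training error converges and its gradient tends to zero. The training sets are specially designed. Their targets can be placed in $(-1,1)$ if computable real targets are allowed.**

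***Index Terms*—Backpropagation (BP) neural networks, online BP training, strong convergence, undecidability, universality.**

## I. Introduction

Online BP training corrects the weights of a network after each example. Its convergence theory rests on one observation: a pass through the examples with rate $\eta_m$ equals a full gradient step up to an error of order $\eta_m^2$. If $\sum\eta_m=\infty$ and $\sum\eta_m^2<\infty$, these errors are summable, and the procedure should behave like gradient flow [2]–[4].

Xu, Zhang, and Jing [1] asked when the procedure converges. They distinguished weak convergence, in which the gradient tends to zero, from strong convergence, in which the weights have a stationary limit. They sought hypotheses that can be checked before training, and they left open the problem of finding a necessary and sufficient condition for strong convergence. One of their hypotheses still refers to the outcome of training: the weights must stay bounded.

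Under that hypothesis the answer is known for analytic activations and rates $K/m^\alpha$, $1/2<\alpha\le1$. The argument in [1, Remark 3] does not suffice, since a nonconstant analytic function of several variables can have uncountably many stationary points. The conclusion does follow from the Łojasiewicz inequality [5], by the work of Li, Milzarek, and Qiu [6]; see also [7]. On the other hand, weights can escape to infinity [8], [9]. For gradient flow even such an escape is orderly. A recent theorem of Do, Jentzen, and Kuckuck [10] implies that a gradient trajectory of a tanh network, bounded or not, enters and leaves any semialgebraic set only finitely often. One might therefore hope that online training is equally orderly, and that boundedness can be replaced by a test on the data and the initial weights.

In this paper we show that neither hope is justified. For one hidden tanh neuron, a fixed cyclic order, and rates of order $m^{-\alpha}$ with $1/2<\alpha<2/3$, we construct training sets with the following properties.

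1. Ratios of weights can follow any bounded forward solution of any polynomial differential equation of a given dimension and degree, with vanishing error.
2. For rational $\alpha$ and computable rates, strong convergence and boundedness are undecidable. Thus no necessary and sufficient condition of the kind sought in [1] can be checked by an algorithm.

The reason is that the output weight $\omega$ amplifies the learning rate of the hidden weights to $h_m=\eta_m\omega^2$. We make $\omega$ grow just fast enough that $h_m\to0$ while $\sum h_m^2=\infty$. The second-order error of each pass then accumulates without bound, and we show that it can be made any polynomial vector field.

The closest earlier result is that of Chatziafratis, Roughgarden, and Wang [11], who encode polynomial-space computations in online gradient descent for support vector machines and ReLU networks. Abbe and Sandon [12] and Welper [13] emulate algorithms by training specially built networks. Lee, Boche, and Kutyniok [14] study the noncomputability of minimizers. Here the network and training set are fixed, the error is analytic, the rates are square summable, and the simulated time and memory are unbounded.

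Several ingredients have known origins. Divergence through large outer and small inner weights appears in [8]. The second-order effect of a pass, and its relation to Lie brackets, is studied in [15] and [16]. The balance $\omega^2-\|v\|^2$ is familiar from [17]. Our machine simulation uses Branicky's alternation of two registers [18]; robust simulation by differential equations is studied in [19] and [20]. The aim of embedding arbitrary dynamics in a restricted class of systems follows Tao [21].

Section II formulates the procedure. Section III states the lemmas and the two theorems, Section IV proves them, and Section V lists the remaining questions.

## II. Training With One Hidden Neuron: A Formulation

Let $g=\tanh$ and $\ell_O(x)=\frac12(O-g(x))^2$. A *list* is an ordered training set $\{(\xi^j,O^j)\}_{j=0}^{J-1}\subset\mathbb R^p\times\mathbb R$, with repetitions allowed. For weights $w=(\omega,v)\in\mathbb R\times\mathbb R^p$, put

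$$E_j(w)=\ell_{O^j}\big(\omega\,g(v\cdot\xi^j)\big),\qquad E=\sum_jE_j .$$

Online BP training, in exact arithmetic, is

$$w^{mJ+j+1}=w^{mJ+j}-\eta_m\nabla E_j(w^{mJ+j}),\qquad 0\le j<J,\quad m\ge0. \tag{1}$$

This is procedure (3) of [1] with one hidden neuron and, as there, no thresholds. A pass through the list is a *cycle*, and $w_m=w^{mJ}$. We assume:

**(S)** $\eta_m>0$, and $c_1m^{-\alpha}\le\eta_m\le c_2m^{-\alpha}$ for $m\ge1$, where $c_1,c_2>0$ and $1/2<\alpha<2/3$.

We also fix either one of the following requirements, and call a list *admissible* if it meets that requirement. All results hold for both choices.

**(D1)** The inputs are integer vectors and the targets are rational.

**(D2)** The inputs are rational vectors and the targets are computable reals in $(-1,1)$.

*Remark 1:* The activation tanh and the rates $K/(m+1)^\alpha$, for any $K>0$, satisfy assumptions (A1) and (A3) of [1]. Of the three standing assumptions there, we omit only boundedness.

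For $\omega>0$ we use the variables

$$u=\omega v,\qquad \varepsilon=\omega^{-2},\qquad h=\eta\omega^2,\qquad Q=\omega^2-\|v\|^2 .$$

Then $E_j(w)=F_j(u,\varepsilon):=\ell_{O^j}(\psi(u\cdot\xi^j,\varepsilon))$, where $\psi(x,\varepsilon)=\varepsilon^{-1/2}g(\varepsilon^{1/2}x)$. The function $\psi$ is analytic near $\mathbb R\times[0,\infty)$. At $\varepsilon=0$ it has the expansion

$$\psi(x,\varepsilon)=x+\sum_{l\ge1}g_l\,\varepsilon^lx^{2l+1},$$

where the Taylor coefficients $g_l$ of tanh are nonzero rationals. Gradients of $F_j$ are taken in $u$. We write

$$F=\sum_jF_j,\quad f_j=F_j(\cdot,0),\quad \mathcal DF=u\cdot\nabla F-2\varepsilon\,\partial_\varepsilon F,\quad B=\sum_{i<j}\nabla^2f_j\,\nabla f_i .$$

We take $p=q+2$ and index the input coordinates by $*,0,1,\dots,q$. The *ratio vector* of the weights is

$$X=(v_1/v_0,\dots,v_q/v_0).$$

Put $a=\ln2$ and $y=u-a\mathbf e_*$, and write $y'=(y_0,\dots,y_q)$ and $z=y_q$. Let $\hat B(y')$ consist of the components $0,\dots,q$ of $B$ at $y_*=0$.

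The symbol $O_N$ denotes an analytic function vanishing to order at least $N$ at $(y,\varepsilon)=0$. For a fixed $N$, we write $F\equiv G$ if

$$F-G=\text{const}+y_*^3H(y_*,\varepsilon)+O_{N+2}$$

for some polynomial $H$. Finally, $\asymp$ denotes equality up to positive constant factors.

## III. Main Results

This section contains the statements. All proofs of the lemmas and theorems are in Section IV.

### A. Universality

We begin with the effect of one cycle.

*Lemma A1:* Fix a list and a bound on $\|u\|$. If $0<\varepsilon\le1$ and $h$ is small enough, a cycle from $w$ to $w^+$ satisfies, uniformly,

$$\omega v^+=u-h\nabla F+h^2B+O\big(h^2(\varepsilon+h)\big), \tag{2}$$

$$\omega^+/\omega=1-h\varepsilon^2\mathcal DF+O(h^2\varepsilon^2), \tag{3}$$

$$Q^+-Q=4\eta\varepsilon\,\partial_\varepsilon F+O(\eta h), \tag{4}$$

$$E(w^+)\le E(w)-\tfrac12h\|\nabla F\|^2+O(h^3). \tag{5}$$

Moreover, for every $\eta>0$, a cycle maps $\mathbb R^{p+1}$ onto itself.

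The next two lemmas let us prescribe the first-order and second-order terms of (2) separately. They hold for every $N$.

*Lemma A2:* Let $G$ be a rational linear combination of monomials in $y$, functions $\varepsilon^lu_*^{2l+1}$ with $l\ge1$, and functions $\varepsilon z^r$ with $r\ge3$. Some admissible list has $F\equiv G$.

*Lemma A3:* Let $b(y')$ be a polynomial vector field, with rational coefficients under (D1) and computable coefficients under (D2). Some admissible list has $F\equiv0$ and $\hat B=cb+O_N$ for an integer $c\ge1$.

We now assemble the training set. In (6) below, the first term in brackets makes $\omega$ grow. The second will be used to stop this growth, and the third confines the trajectory.

*Lemma A4:* Let $k\ge1$, let $r\ge3$ be odd with $2r\ge k+1$, and let $N\ge10r$. Let $b(y')$ be a rational polynomial vector field, and put

$$S=y_*^2+\sum_{i=0}^qy_i^{2r}+\varepsilon^{k+1}u_*^{2k+3}.$$

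There are positive integers $c,c',M$, a constant $F_*$, a polynomial $H$ and an admissible list such that

$$F=F_*+c\big[\varepsilon^ku_*^{2k+1}-M^2(1+\varepsilon)z^r+M^3S\big]+y_*^3H(y_*,\varepsilon)+O_{N+2}, \tag{6}$$

$$\hat B_i=c'b_i+O(|y_i|^r)+O_N,\qquad 0\le i\le q. \tag{7}$$

On the compact set $\mathcal K=\{|y_*|\le1/10,\ \varepsilon\ge0,\ S\le1/M\}$ we have $|y_*|<1/10$, $\varepsilon\le1/2$, $\|u\|\le1$, and:

i) $F>F_*$ wherever $S=1/M$;

ii) $\partial_\varepsilon F\le C\varepsilon^{k-1}$ wherever $F<F_*$;

iii) $\partial_\varepsilon F<0$ wherever $F<F_*$, $\varepsilon=0$ and $\nabla F=0$.

On such a list, training integrates a prescribed equation with exponentially decreasing error.

*Lemma A5:* Let $V$ be a rational polynomial vector field on $\mathbb R^q$, and let $1/2<\alpha<2/3$. There is a list as in Lemma A4 with the following property. For any rates satisfying (S), there are open sets $\mathcal U_m$ of weights and a constant $C_0$ such that i)–iv) hold whenever $0<\rho\le1/2$ and $m_0\ge\rho^{-C_0}$.

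i) Each $X^0$ with $\|X^0\|\le1/\rho$ is the ratio vector of a point of $\mathcal U_{m_0}$ that depends continuously on $X^0$.

ii) Let $w_{m_0}\in\mathcal U_{m_0}$, and let $m_1\le\infty$ be the first later index with $w_{m_1}\notin\mathcal U_{m_1}$. There are times $\tau_m$, continuous in $w_{m_0}$, with $\tau_{m_0}=0$ and $\tau_{m+1}-\tau_m\asymp1/m$ for $m<m_1$. Let $X(\tau)$ be the piecewise linear curve whose value at $\tau_m$ is the ratio vector of $w_m$. Up to the time $T=\tau_{m_1}$, almost everywhere,

$$X'=V(X)+\gamma(\tau)+\kappa(\tau)\mathbf e_q,\qquad\|\gamma(\tau)\|\le\rho e^{-\tau},\qquad\kappa\ge0, \tag{8}$$

and $\kappa(\tau)=0$ wherever $|X_q(\tau)|\le e^\tau/\rho$.

iii) If $T=\infty$, then $\omega\to\infty$ and $E\to F_*$. If also $X_q$ is bounded, then $\nabla E\to0$.

iv) If $T<\infty$, then $\max_i|X_i(T)|>e^T/\rho$.

The first main result passes from approximate solutions to exact ones, and from one equation to all equations of a given size.

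***Theorem A:*** *Let $1/2<\alpha<2/3$ and $n,D_0\ge1$. There is one admissible list with the following property. Take any rates satisfying (S), any real polynomial vector field $P$ on $\mathbb R^n$ of degree at most $D_0$, any bounded solution $x:[0,\infty)\to\mathbb R^n$ of $x'=P(x)$, and any $\zeta>0$. Then there are initial weights, an index $m_0$, a number $c_0>0$, and times $T_m$ with $T_{m_0}=0$ and $T_{m+1}-T_m\asymp1/m$, such that the weights $w_m$ of (1) satisfy*

$$\Big\|\Big(\frac{v_1}{v_0},\dots,\frac{v_n}{v_0}\Big)-x(T_m)\Big\|\le\zeta\Big(\frac{m_0}{m}\Big)^{c_0}\qquad\text{for all }m\ge m_0 .$$

*Along this run $E$ converges, $\nabla E\to0$, and $\omega\to\infty$.*

*Remark 2:* With $n=3$ and $D_0=2$, one list reproduces every forward orbit of the classical Lorenz system. Also, the network output at the test input $\mathbf e_1$ has the sign of $v_1/v_0$. For $x(t)=(\cos t,\sin t)$, that output tends to zero but changes sign infinitely often. By [10], infinitely many sign changes cannot occur under the gradient flow of $E$.

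### B. Undecidability of Strong Convergence

The simulated equation can stop the growth of $\omega$ by driving its last coordinate upward.

*Lemma B1:* The constant $C_0$ in Lemma A5 can be chosen so that the following also holds. Suppose that $T<\infty$, that $|X_i(T)|\le e^T/\rho$ for $i<q$, and that $X_q(T)>0$. Then (1) is strongly convergent and $\lim E\le F_*-\delta_*$, where $\delta_*>0$ depends only on the list.

It remains to find an equation that does so exactly when a machine halts.

*Lemma B2:* For every counter machine there are a rational polynomial field $V$ on some $\mathbb R^q$, constants $C_1,\rho_1>0$, and a computable sequence $X^{(n)}\in\mathbb Q^q$ with the following property. Let $\rho\le\rho_1$. Let an absolutely continuous curve satisfy (8) up to a time $T\le\infty$, with $\|X(0)-X^{(n)}\|\le\rho$ and with $\kappa=0$ wherever $|X_q|\le2$. Then

$$|X_i(\tau)|\le C_1(n+1)e^\tau\quad(i<q),\qquad X_q(\tau)\ge-3/2 .$$

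If the machine does not halt on input $n$, then $X_q\le-1/2$ throughout. If it halts, then $T<\infty$.

***Theorem B:*** *Let $\alpha\in(1/2,2/3)$ be rational. There are one admissible list and constants $F_*$ and $\delta_*>0$ with the following property. For any computable rates satisfying (S), an algorithm assigns rational initial weights to each Turing machine so that:*

*i) if the machine halts, then (1) is strongly convergent and $\lim E\le F_*-\delta_*$;*

*ii) if it does not halt, then $\omega\to\infty$, $E\to F_*$ and $\nabla E\to0$.*

*The same conclusion holds on a neighborhood of each assigned initial point.*

*Consequently, for this list and these rates, strong convergence and boundedness are undecidable from rational initial weights. No computable function of the initial weights bounds the weights of all convergent runs, and no algorithm finds $\lim E$ to within $\delta_*/3$ whenever that limit exists.*

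*Remark 3:* The mechanism cannot work for $\alpha>2/3$. If $u$ stays bounded and $\omega\ge1$, identity (9) below gives $Q^+-Q\le C\eta\varepsilon$. Hence $\omega^4=O(1+\sum_{i<m}\eta_i)$, and $\sum h_m^2<\infty$ for $2/3<\alpha\le1$. We do not claim that convergence is decidable in that range.

## IV. Proofs of Results

The letter $C$ denotes constants that may change from line to line.

**Proof of Lemma A1:** The chain rule gives $\nabla_vE_j=\omega\nabla F_j$ and $\omega\,\partial_\omega E_j=\mathcal DF_j$. A single step therefore adds $-\eta\omega\nabla F_j$ to $v$, multiplies $\omega$ by $1-h\varepsilon^2\mathcal DF_j$, and adds to $Q$ exactly

$$4\eta\varepsilon\,\partial_\varepsilon F_j+\eta^2\big(\varepsilon(\mathcal DF_j)^2-\varepsilon^{-1}\|\nabla F_j\|^2\big). \tag{9}$$

Within a cycle, $\omega$ changes by a factor $1+O(h\varepsilon^2)$, and the value of $u$ before step $j$ is

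$$u-h\sum_{i<j}\nabla f_i(u)+O(h\varepsilon+h^2).$$

Summing the steps and expanding at the initial point gives (2)–(4).

Put $\tilde u=\omega v^+$ and $\lambda=\omega^+/\omega$, so that $E(w^+)=F(\lambda\tilde u,\varepsilon/\lambda^2)$. As a function of $(\tilde u,\lambda)$, this has bounded second derivatives near $(u,1)$ and gradient $(\nabla F,\mathcal DF)$ there. By (2) and (3),

$$E(w^+)-E(w)=-(h+O(h^2))\big(\|\nabla F\|^2+\varepsilon^2(\mathcal DF)^2\big)+O\big(h^2\|\nabla F\|+h^2\varepsilon^2|\mathcal DF|+h^4\big).$$

Young's inequality gives (5).

Finally, $|\partial_\omega E_j|\le C$ and $\|\nabla_vE_j\|\le C|\omega|$ everywhere. For any $\bar w=(\bar\omega,\bar v)$, the map $w\mapsto\bar w+\eta\nabla E_j(w)$ preserves the compact convex set

$$|\omega-\bar\omega|\le C\eta,\qquad\|v-\bar v\|\le C\eta(|\bar\omega|+C\eta).$$

By Brouwer's theorem it has a fixed point. Thus each step is onto, and so is each cycle. ∎

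**Proof of Lemma A2:** We first show that the functions

$$\xi^I g^{(j)}(a\xi_*),\qquad j\ge1,\quad I\text{ a multi-index}, \tag{10}$$

are linearly independent on $\mathbb Z^p$. Suppose that $\sum_jP_j(\xi)g^{(j)}(a\xi_*)=0$ with polynomials $P_j$. Fix all coordinates except $\xi_*=n>0$. Since $g(x)=1+2\sum_{i\ge1}(-1)^ie^{-2ix}$ for $x>0$,

$$\sum_{i\ge1}(-1)^iR_i(n)4^{-in}=0,\qquad R_i=\sum_j(-2i)^jP_j .$$

The first nonzero $R_i$ would dominate as $n\to\infty$. So all $R_i$ vanish, and the Vandermonde determinant gives $P_j=0$.

*Case (D1).* Consider finitely many moments

$$\mathfrak m(I,j)=\sum_{(\xi,O)}\xi^I\ell_O^{(j)}(a\xi_*),\qquad j\ge1,$$

where the sum is over the list. We have $\ell_O^{(j)}=(g^2/2)^{(j)}-Og^{(j)}$. All derivatives of $g$ are rational at integer multiples of $a$, since $g(an)=(4^n-1)/(4^n+1)$ and $g'=1-g^2$. By independence, we can choose integer inputs on which the matrix of the relevant functions (10) is invertible. Rational targets then give these moments any prescribed rational values.

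Put $\Theta=y\cdot\xi+\sum_{l\ge1}g_l\varepsilon^l(u\cdot\xi)^{2l+1}$. Then

$$F=\text{const}+\sum_{(\xi,O)}\sum_{j=1}^{N+1}\ell_O^{(j)}(a\xi_*)\frac{\Theta^j}{j!}+O_{N+2}.$$

The coefficient of $\varepsilon^l$ in $\Theta^j$ is homogeneous of degree $j+2l$ in $\xi$. Thus $F$ is determined, up to $\equiv$, linearly by finitely many moments. Setting one moment equal to 1 and the others to 0 gives:

- $y^I/I!$, for the monomial $\xi^I$ and $j=|I|$;
- $g_l\varepsilon^lu_*^{2l+1}$, for the monomial $\xi_*^{2l+1}$ and $j=1$;
- $g_1\varepsilon z^r/(r-3)!$, for the monomial $\xi_q^r$ and $j=r-2$.

This proves the lemma under (D1).

*Case (D2).* We use the following elementary fact.

(∗) An additive subsemigroup of a finite-dimensional real space is the whole space if it has nonempty interior and lies in no closed half-space bounded by a hyperplane through 0.

Indeed, finitely many of its elements positively span the space, so every point is within a fixed distance of the semigroup. The semigroup also contains arbitrarily large balls, as sums of a small ball. Adding such a ball to the semigroup covers the space.

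Allow for now all real targets in $(-1,1)$. Let $\mathcal J$ be the finite-dimensional space of analytic germs modulo $\equiv$. The classes of lists form a semigroup in $\mathcal J$. A linear functional on $\mathcal J$ has the form $\sum c_{i,I,l}\,\partial_{y_*}^i\partial_{y'}^I\partial_\varepsilon^l|_0$, with no term of order zero, and with $i\le2$ when $I=0$. Its value on one example is

$$\mathcal L(\xi,O)=\sum c_{i,I,l}\,\xi_*^i(\xi')^IH_l^{(i+|I|)}(a\xi_*),\qquad H_l(x)=\partial_\varepsilon^l\ell_O(\psi(x,\varepsilon))\big|_{\varepsilon=0},$$

where $\xi'=(\xi_0,\dots,\xi_q)$. By the expansion of $\psi$, the function $x^iH_l^{(i+|I|)}(x)$ is a linear combination of

$$x^{j+2l-|I|}\,\ell_O^{(j)}(x),\qquad1\le j\le l+i+|I|. \tag{11}$$

Only nonnegative powers occur, and the largest $j$ has a nonzero coefficient.

In particular, $\mathcal L$ is affine in $O$, and the coefficient of $O$ is obtained by replacing $\ell_O$ with $-g$. For fixed $I$, different $l$ involve different functions (11). For fixed $I$ and $l$, different $i$ have different largest $j$. So by (10), the coefficient of $O$ vanishes identically only for the zero functional. Varying the targets of a suitable list therefore fills an open subset of $\mathcal J$.

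Suppose now that $\mathcal L\ge0$ on all examples. By continuity this holds for all real $\xi$ and $|O|\le1$. Put $\xi'=0$, so that only terms with $I=0$ remain. Their highest powers $3l+i$ in (11) are distinct, because $i\le2$. As $x\to+\infty$,

$$\ell_1^{(j)}(x)\sim2(-4)^je^{-4x},\qquad\ell_{-1}^{(j)}(x)\sim-4(-2)^je^{-2x}.$$

A dominant term would thus have opposite signs for $O=1$ and $O=-1$. Hence all $c_{i,0,l}$ vanish.

For $O=0$, the functions $H_0-\frac12$ and $H_l$, $l\ge1$, decay exponentially with all their derivatives. Integration by parts shows that each remaining term has integral zero in $\xi_*$. Thus $\mathcal L(\xi,0)=0$ everywhere. Since $\mathcal L\ge0$ for both signs of $O$, the coefficient of $O$ vanishes, and the functional is zero. By (∗), every class in $\mathcal J$ is realized.

Once the inputs are fixed, the requirements on the targets are polynomial equations and inequalities with computable coefficients. The computable reals form a real closed field [24], so a real solution implies a computable one. ∎

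**Proof of Lemma A3:** Under (D2), again allow real targets in $(-1,1)$ at first. Suppose that lists $W,W'$ have $F\equiv G,G'$. Suppose also that $G(y,0)$ and $G'(y,0)$ are functions of $y_*$ plus $\phi(y')$ and $\chi(y')$, respectively. By the definition of $B$, their concatenation satisfies

$$\hat B_{WW'}=\hat B_W+\hat B_{W'}+\nabla^2\chi\,\nabla\phi+O_N. \tag{12}$$

Call a list *null* if $F\equiv0$. By (12), the fields $\hat B$ of null lists, modulo $O_N$, form a semigroup $\mathcal C$.

For a rational polynomial $\phi(y')$, let $W(\phi)$ be a list with $F\equiv\phi$. Powers of a list denote repetition. By (12), the null list $W(\phi)^nW(\chi)^nW(-\phi)^nW(-\chi)^n$ has the field $n^2[\phi,\chi]+O(n)$, where

$$[\phi,\chi]=\nabla^2\chi\,\nabla\phi-\nabla^2\phi\,\nabla\chi .$$

These brackets span all polynomial vector fields. To see this, let $\nabla\phi=P(\mathbf a\cdot y')\mathbf a$ and $\nabla\chi=R(\mathbf c\cdot y')\mathbf c$, with rational vectors $\mathbf a,\mathbf c$ and polynomials $P,R$. Then

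$$[\phi,\chi]=(\mathbf a\cdot\mathbf c)\big(PR'\mathbf c-RP'\mathbf a\big)=(\mathbf a\cdot\mathbf c)\big(2PR'\mathbf c-\nabla(PR)\big).$$

Powers of linear forms span all polynomials, so $P=1$ yields all gradient fields. The choice $R(t)=t$ then yields all fields $P(\mathbf a\cdot y')\mathbf c$ with $\mathbf a\cdot\mathbf c\ne0$, and these span.

Since $[-\phi,\chi]=-[\phi,\chi]$, the convex cone generated by $\mathcal C$ is dense, and hence is the whole space. Under (D1), the elements of $\mathcal C$ are rational. So $b$ is a nonnegative rational combination of them modulo $O_N$, and clearing denominators proves the lemma.

Under (D2), we show that $\mathcal C$ has nonempty interior. Take a list whose targets can be varied to fill an open subset of $\mathcal J$, and append a list of the opposite class. By varying these targets we obtain lists $W(\phi)$, for all small real $\phi$ of bounded degree, whose targets are affine in $\phi$. Since $B$ has degree at most two in the targets,

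$$\Psi(\phi)=\hat B_{W(\phi)}+\hat B_{W(-\phi)}-\nabla^2\phi\,\nabla\phi$$

is a constant plus a quadratic form in $\phi$. The null list $Z(\phi,\chi)=W(\phi)W(\chi)W(-\phi)W(-\chi)$ has the field $[\phi,\chi]+\Psi(\phi)+\Psi(\chi)$. Therefore $Z(\phi\cos t,\chi)Z(\phi\sin t,0)$ has the field $[\phi,\chi]\cos t$ plus a term independent of $t$.

Thus $\mathcal C$ contains segments in a spanning set of directions, and their sum has nonempty interior. By (∗), $\mathcal C$ is the whole space. Computable targets are obtained as in Lemma A2. ∎

**Proof of Lemma A4:** Choose lists $W_1,W_2,W_3$ with $F\equiv\varepsilon^ku_*^{2k+1}$, $F\equiv-(1+\varepsilon)z^r$ and $F\equiv S$, respectively. By Lemma A3 and repetition, there are null lists with fields $-c\hat B_{W_i}+O_N$, for a common integer $c$. Append the $i$th one to $W_i^c$ and call the result $U_i$. Let $U_4$ be null with field $c'b+O_N$. None of these lists depends on $M$. We take

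$$U_1\,U_2^{M^2}\,U_3^{M^3}\,U_4 .$$

This gives (6). The cross terms in (12) involve only $-z^r$ and $\sum y_i^{2r}$. Their $i$th components are divisible by $y_i^{2r-3}$, which gives (7).

We now take $M$ large. The bounds on $y_*$, $\varepsilon$ and $u$ are then clear. In the next estimates $C$ is independent of $M$. On $\mathcal K$ we have $\|y\|+\varepsilon\le CS^{1/(2r)}$. Hence the remainder $O_{N+2}$ in (6) and its first derivatives are bounded by $CM^3S^5\le S$. The term $y_*^3H$ and its $\varepsilon$-derivative are bounded by $CM^3|y_*|^3\le CM^{5/2}S$. Therefore

$$F-F_*\ge c\big[\tfrac12M^3S-M^2(1+\varepsilon)z^r\big].$$

Since $|z|^r\le M^{-1/2}$, this proves i). It also shows that $F<F_*$ implies $z^r>MS/4$. At such points $z>0$ and

$$\partial_\varepsilon F\le c\big[k\varepsilon^{k-1}+(k+1)M^3\varepsilon^k-\tfrac12M^2z^r\big],$$

which proves ii). If also $\varepsilon=0$ and $\partial_zF=0$, then

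$$crM^2z^{r-1}(1-2Mz^r)\le S\le z^{r-1}.$$

Hence $z^r\ge1/(4M)$ and $\partial_\varepsilon F\le c(1-M/8)<0$. ∎

**Proof of Lemma A5:** *Step 1: Parameters.* Since $(1-\alpha)/(2\alpha-1)>1$, there is an integer $k\ge1$ such that $\mu=(1-\alpha)/(k+1)$ satisfies

$$\alpha-\tfrac12<\mu<2\alpha-1 .$$

Put $\beta=\alpha-\mu$. Choose a rational $\delta>0$ with $\delta\le\mu/4$ and $2\delta\le2\alpha-1-\mu$. Using $\beta+(k+2)\mu=1$, we obtain

$$\beta<\tfrac12,\qquad2\beta+\mu\ge1+2\delta,\qquad\beta>(k+1)\mu,\qquad3\beta-1>k\mu. \tag{13}$$

Let $D=\max(2,\deg V)$. Choose the following integers in order:

- $d\ge D$ with $\sigma:=(1-2\beta)/d\le\delta/(4D)$;
- $L\ge1$ with $2\nu/(Ld)\le\sigma/4$, where $\nu=1-2\beta+d\mu/2$;
- an odd $r$ with $(r-1)\sigma\ge4$ and $2r\ge k+1$;
- $N\ge10r$ with $N(k\mu-\delta)\ge2r$.

Apply Lemma A4 to the field

$$b_0=-Ly_0^{d+1},\qquad b_i=y_0^{d+1}\big(V_i(X)-LX_i\big)\quad(1\le i\le q).$$

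It is polynomial in $y'$, because $X_i=y_i/y_0$ and $d\ge D$.

Put $t_m=\sum_{i<m}\eta_i$, $s_m=m^{-k\mu+\delta}$ and $K_0=4k(k+1)ca^{2k+1}$. Define $\mathcal U_m$ by $\omega,v_0,Q>0$ and

$$\tfrac12K_0t_m<Q^{k+1}<2K_0t_m,\qquad|y_*|<s_m,\qquad c_3m^\nu<v_0^{-d}<c_4m^\nu, \tag{14}$$

$$|X_i|<m^{\sigma/2}\quad(i<q),\qquad|z|^r<s_m. \tag{15}$$

To choose $c_3$ and $c_4$, note that the bounds on $Q$, together with $Q\le\omega^2\le2Q$, imply $h^2\omega^d\asymp m^{\nu-1}$. Fix positive rationals $c_3,c_4$ so that in this situation, for large $m$,

$$2c_3\le\frac{dLc'h^2\omega^d}{(m+1)^\nu-m^\nu}\le\frac{c_4}2. \tag{16}$$

*Step 2: Estimates on $\mathcal U_m$.* All estimates below are uniform on $\mathcal U_m$ as $m\to\infty$, and independent of $\rho$. Conditions (14) and (15) give $\|v\|=o(1)$. So $\omega^2=Q(1+o(1))$, and

$$\varepsilon\asymp m^{-\mu},\qquad h\asymp m^{-\beta},\qquad y_0\asymp m^{-\sigma},\qquad\|X\|=O(m^\sigma).$$

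Also $s_m^{1/r}\ge m^{-\sigma/4}$, so $\|y\|+\varepsilon=O(s_m^{1/r})$. Every term $O_N$ is therefore $O(m^{-2})$. Differentiating (6) gives

$$\partial_\varepsilon F=(1+o(1))\,cka^{2k+1}\varepsilon^{k-1},\qquad\partial_{y_*}F=2cM^3y_*+o(s_m),$$

$$\partial_{y_i}F=O(m^{-2})\quad(0\le i<q),\qquad\partial_zF=-n_m+O(m^{-2}),\qquad\mathcal DF=O(s_m).$$

Here $n_m=crM^2z^{r-1}(1+\varepsilon-2Mz^r)$. This quantity is bounded and nonnegative, and it is $O(m^{-2})$ if $|X_q|\le m^{\sigma/2}$.

By (7), $B_i=c'b_i+O(s_m)$ for $0\le i\le q$. By (13), $h^2(\varepsilon+h+s_m)=O(m^{-1-\delta})$. Define

$$\Delta_m=\tau_{m+1}-\tau_m=c'h^2y_0^d\asymp1/m .$$

Then (2) becomes

$$\begin{aligned}\omega v_0^+&=y_0(1-L\Delta_m)+O(m^{-1-\delta}),\\ \omega(v_1^+,\dots,v_q^+)&=y_0\big[(1-L\Delta_m)X+\Delta_mV(X)\big]+hn_m\mathbf e_q+O(m^{-1-\delta}).\end{aligned} \tag{17}$$

*Step 3: If $w_m\in\mathcal U_m$ and $m$ is large, then (14) holds at $m+1$.* Since $h=o(\varepsilon^k)$, formula (4) shows that $Q^{k+1}$ increases by $(K_0+o(1))\eta_m$. This preserves the first condition.

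By (2) and (3), $y_*^+=(1-2cM^3h)y_*+o(hs_m)$. Since $mh\to\infty$, we get $|y_*^+|\le(1-h)s_m<s_{m+1}$.

By (17), $v_0^+/v_0=1-(1+o(1))L\Delta_m$. So $v_0^{-d}$ increases by $(1+o(1))dLc'h^2\omega^d$, and (16) preserves the third condition. Positivity of $\omega,v_0,Q$ persists as well.

Summing the logarithms of $v_0^+/v_0$ gives $L\tau_m\le(2/d)\ln(c_4m^\nu/c_3)$. Hence

$$e^{\tau_m}\le Cm^{\sigma/4}\qquad(m_0\le m\le m_1). \tag{18}$$

*Step 4: The equation for $X$.* Dividing the two formulas in (17),

$$X^+-X=\Delta_mV(X)+\frac{hn_m}{\omega v_0^+}\mathbf e_q+O(m^{-1-\delta+D\sigma}).$$

In particular $\|X^+-X\|=O(m^{-\delta+D\sigma})$. Along this segment, $V$ varies by $O(m^{-\delta+2D\sigma})=O(m^{-\delta/2})$.

If $|X_q|>m^{\sigma/2}$ at $\tau_m$, put $\kappa=hn_m/(\omega v_0^+\Delta_m)$ on $[\tau_m,\tau_{m+1})$. Otherwise this quantity is $O(m^{-1+\sigma})$; we include it in $\gamma$ and put $\kappa=0$. In both cases $\gamma=O(m^{-\delta/2})$. By (18), if $m\ge\rho^{-C_0}$ with $C_0$ large, then on this interval

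$$\|\gamma\|e^\tau\le\rho,\qquad e^\tau/\rho+1<m^{\sigma/2}.$$

Since $\|X^+-X\|\le1$, this proves ii).

*Step 5: The remaining assertions.* For i), take

$$\omega=(K_0t_{m_0})^{1/(2k+2)},\quad v_*=a/\omega,\quad v_0=(\sqrt{c_3c_4}\,m_0^\nu)^{-1/d},\quad v_i=v_0X_i^0 .$$

Since $1/\rho<m_0^{\sigma/2}$, conditions (14) and (15) hold for large $C_0$.

If $T=\infty$, then $(y,\varepsilon)\to0$, so $\omega\to\infty$ and $E\to F_*$. If $X_q$ is bounded, Step 2 gives $\nabla F=O(s_m)$. This remains true within a cycle, because $h=o(s_m)$. Therefore $\|\nabla E\|=O(\omega s_m)\to0$, which proves iii).

If $T<\infty$, then (15) fails at $m=m_1$, by Step 3. Either $|X_i|\ge m^{\sigma/2}$ for some $i<q$, or $|z|\ge m^{-\sigma/4}$. In the second case $|X_q|\ge m^{\sigma/2}$, since $y_0\asymp m^{-\sigma}$. This proves iv). ∎

**Proof of Theorem A:** Write the general field of degree at most $D_0$ as $P_\theta$, where $\theta$ is its vector of coefficients. Apply Lemma A5 to $X=(x,\theta)$ and

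$$V(x,\theta)=(P_\theta(x),0).$$

This fixes the list.

Let $P=P_{\bar\theta}$, let $\|x(t)\|\le R$, and assume $\zeta\le1/2$. For $0<\lambda\le1$, the curve $\bar X(\tau)=(x(\lambda\tau),\lambda\bar\theta)$ solves $X'=V(X)$. Use the norm

$$\|(x,\theta)\|_\lambda^2=\|x\|^2+\lambda^{-2}\|\theta\|^2 .$$

On the unit ball of this norm around any $\bar X(\tau)$, we have $\|x\|\le R+1$ and $\|\theta\|\le\lambda(\|\bar\theta\|+1)$. So $V$ has Lipschitz constant $O(\lambda)$ there. Fix $\lambda$ so that this constant is at most $1/4$. Then choose $\rho\le\lambda\zeta/8$ with $1/\rho\ge\sup\|\bar X\|+1$, and choose $m_0\ge\rho^{-C_0}$.

Put $Y(\tau)=e^\tau(X(\tau)-\bar X(\tau))/\zeta$. By Lemma A5 i), we can start at index $m_0$ with any $Y(0)$ in the closed unit ball of $\|\cdot\|_\lambda$. As long as $\|Y\|_\lambda\le2$, we have $\|X\|\le1/\rho$. Then $\kappa=0$, and the time $T$ has not been reached. For $1/2\le\|Y\|_\lambda\le2$, equation (8) gives

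$$\frac d{d\tau}\|Y\|_\lambda\ge\frac34\|Y\|_\lambda-\frac18\ge\frac14 .$$

We now use Ważewski's retraction argument [22]. Suppose that every such curve reaches the unit sphere. The curves depend continuously on $Y(0)$ on compact subintervals of $[0,T)$, and they cross the sphere strictly outward. The first hitting point is therefore a continuous retraction of the ball onto the sphere, which is impossible.

So some curve satisfies $\|X(\tau)-\bar X(\tau)\|\le\zeta e^{-\tau}$ for all $\tau\ge0$. By Lemma A1, its starting point $w_{m_0}$ is reached from some $w^0$. Put $T_m=\lambda\tau_m$, and note that $\tau_m\ge c_0\ln(m/m_0)$ for some $c_0>0$. Lemma A5 iii) gives the last assertion. ∎

**Proof of Lemma B1:** We keep the notation of the proof of Lemma A5.

*Step 1: The trajectory is trapped.* The hypotheses imply that $z^r\ge s_m$ at $m=m_1$. In the preceding cycle $z$ changed by $O(h)$, so $z^r=(1+o(1))s_m$. All terms of $F-F_*$ in (6), other than $-cM^2z^r$, are $o(s_m)$. Thus $E(w_{m_1})\le F_*-2s_{m_1}$.

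We claim that, for a constant $K_1$ and all $m\ge m_1$,

$$\omega>0,\qquad(y,\varepsilon)\in\mathcal K,\qquad E(w_m)\le F_*-s_{m_1},\qquad Q^{k+1}\le K_1t_m. \tag{19}$$

This holds at $m_1$ if $K_1\ge2K_0$. Suppose that it holds up to $m$. On $\mathcal K$ we have $3/4\le Q\varepsilon\le1$, so $h_i=O(i^{-\beta})$ for $m_1\le i\le m$. By (5) and (13), the total increase of $E$ up to index $m+1$ is at most $O(m_1^{1-3\beta})=o(s_{m_1})$. This preserves the bound on $E$.

By Lemma A4 i), the maximum of $S$ on $\mathcal K\cap\{F\le F_*\}$ is less than $1/M$. A move of size $O(h_m)$ from this set therefore stays in $\mathcal K$, and $\omega$ stays positive by (3).

By (4) and Lemma A4 ii),

$$Q^+-Q\le C\eta_mQ^{-k}(1+\eta_mQ^{k+1}).$$

Since $\eta_mt_m\to0$, the last factor is at most 2 for large $m$. Hence $Q^{k+1}$ increases by at most $K_2\eta_m$, where $K_2$ does not depend on $K_1$. Take $K_1=\max(2K_0,K_2)$, and then take $C_0$ large. This proves (19).

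It follows from (5) that $E(w_m)$ has a limit $E_\infty<F_*$ and that $\sum h_m\|\nabla F\|^2<\infty$.

*Step 2: The weights have a finite limit point.* Otherwise $\varepsilon\to0$, since $u$ is bounded.

We have $\nabla F\to0$. Indeed, $(u,\varepsilon)$ moves by $O(h_m)$ per cycle, $h_m\to0$, and $\sum h_m=\infty$. If $\|\nabla F\|$ exceeded a positive constant infinitely often, it would exceed half that constant on arbitrarily late blocks of cycles with $\sum h_m$ bounded below. This contradicts Step 1.

Every limit point of $(y,\varepsilon)$ thus satisfies the hypotheses of Lemma A4 iii). So $\partial_\varepsilon F<0$ for all large $m$, and (4) gives $Q^+\le(1+C\eta_m^2)Q$. Then $Q$ is bounded, which contradicts $\varepsilon\to0$.

*Step 3: Convergence.* We give a local form of the argument in [6], [7]. Let $w^*$ be a limit point. By the Łojasiewicz inequality [5], $|E-E_\infty|^\theta\le C\|\nabla E\|$ near $w^*$ for some $\theta\in(0,1)$. Increase $\theta<1$ so that $\alpha+\theta(3\alpha-1)>1$.

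Put $\Gamma_m=\|\nabla E(w_m)\|$. For large $m$ with $w_m$ in a small ball around $w^*$,

$$w_{m+1}=w_m-\eta_m\nabla E(w_m)+O(\eta_m^2),\qquad E(w_{m+1})\le E(w_m)-\tfrac12\eta_m\Gamma_m^2+K_3\eta_m^3 .$$

Let $R_m=K_3\sum_{i\ge m}\eta_i^3$ and $U_m=E(w_m)-E_\infty+R_m$. Then $U_m\to0$ and $\eta_m^2=O(R_m^\theta)$. For the indices just described, $U_m-U_{m+1}\ge\frac12\eta_m\Gamma_m^2$, and both $|U_m|^\theta$ and $|U_{m+1}|^\theta$ are $O(\Gamma_m+R_m^\theta)$. With $\varphi(U)=\operatorname{sign}(U)|U|^{1-\theta}$, we obtain

$$C\big(\varphi(U_m)-\varphi(U_{m+1})\big)\ge\frac{\eta_m\Gamma_m^2}{\Gamma_m+R_m^\theta}\ge\eta_m(\Gamma_m-R_m^\theta).$$

Consequently

$$\|w_{m+1}-w_m\|\le C\big(\varphi(U_m)-\varphi(U_{m+1})+\eta_mR_m^\theta\big).$$

The series $\sum\eta_mR_m^\theta$ converges. So the length of a stay in the ball tends to zero as its starting index grows. A late stay that starts near $w^*$ never ends, and $w_m\to w^*$. The iterates within cycles have the same limit. It is stationary, because $\sum\eta_m\Gamma_m^2<\infty$ and $\sum\eta_m=\infty$.

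At $w^*$ we have $\varepsilon>0$, so $\nabla E=0$ gives $\nabla F=0$ and $\partial_\varepsilon F=0$. By the Łojasiewicz inequality, $F$ is locally constant on its critical set. It therefore has finitely many critical values on $\mathcal K$, and $E_\infty<F_*$ implies a uniform gap $\delta_*$. ∎

**Proof of Lemma B2:** Encode a configuration by a vector $x\in\mathbb N^l$ that contains the counters and the indicators of the control states. Let $x_1$ indicate the halting state, which is never left. The run on input $n$ has the form

$$x^{i+1}=x^i+\Phi\big(\min(x_1^i,1),\dots,\min(x_l^i,1)\big),$$

with $\Phi:\{0,1\}^l\to\{-1,0,1\}^l$. Extend $\Phi$ to a multilinear polynomial. The function

$$\Pi(t)=\tfrac12+|t-\tfrac14|-|t-\tfrac34|$$

takes values in $[0,1]$, and equals 0 for $t\le1/4$ and 1 for $t\ge3/4$. We apply it to vectors coordinatewise.

The variables of $V$ are a clock $Y\in\mathbb R^2$, registers $A,\bar A\in\mathbb R^l$, auxiliary variables $P_0,\dots,P_{2l},\lambda$, and $Z=X_q$. Put $\Lambda_0=Y_2$, and put $\Lambda_j=\bar A_j-\frac14$ and $\Lambda_{l+j}=\bar A_j-\frac34$ for $1\le j\le l$. The system is

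$$\begin{aligned}Y'&=(-Y_2,Y_1)+(1-\|Y\|^2)Y,\qquad\lambda'=\lambda,\\ P_j'&=\lambda(\Lambda_j^2-P_j^2)+1\qquad(0\le j\le2l),\\ A'&=\tfrac14(P_0+Y_2)\,\Phi\big((\tfrac12+P_j-P_{l+j})_{j=1}^l\big),\\ \bar A'&=(P_0-Y_2)(A-\bar A),\\ Z'&=Z^2-1+2A_1 .\end{aligned}$$

The point $X^{(n)}$ has $Y=(0,-1)$, $A=\bar A=x^0$, $P_j=|\Lambda_j|$, $\lambda=\lambda_0$ and $Z=-1$. We choose first a small $\iota>0$, then a large integer $\lambda_0$, and then $\rho_1\ll\iota$. None of these choices, and none of the constants below, depends on $n$.

*The clock.* For a perturbed solution, $|\lambda e^{-\tau}-\lambda_0|\le2\rho$. The radius of $Y$ is attracted to 1 at a rate at least $3/2$, and its angle has derivative $1+O(\rho e^{-\tau})$. Hence

$$Y_2=\sin(\tau-\tau_*)+O(\rho e^{-\tau}),\qquad\tau_*=\pi/2+O(\rho).$$

*The absolute values.* Put $W_j=P_j-|\Lambda_j|$. Work on the maximal initial interval on which $\|A-\bar A\|_\infty\le2$ and all $|W_j|\le1$. There $|\Lambda_j'|\le C$. Each $P_j$ starts positive and cannot cross zero, because $P_j'>0$ near $P_j=0$. So $P_j+|\Lambda_j|\ge|W_j|$, and almost everywhere

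$$|W_j|'\le-\tfrac12\lambda_0e^\tau W_j^2+C .$$

Take $\lambda_0\ge2(C+1)/\iota^2$. Comparison gives $|W_j|\le\iota e^{-\tau/2}$.

*The registers.* Let $\sin_+$ and $\sin_-$ be the positive and negative parts of the sine. We have shown that

$$A'=\tfrac12\sin_+(\tau-\tau_*)\,\Phi(\Pi(\bar A))+O(\iota e^{-\tau/2}),$$

$$\bar A'=2\sin_-(\tau-\tau_*)\,(A-\bar A)+O(\iota e^{-\tau/2}).$$

Distances are now in the maximum norm. Choose $\iota\le0.01$ so that each error term has total absolute integral at most $0.01$.

We show by induction that, at time $\tau_*+2\pi i$, we have $\|A-\bar A\|\le0.1$, and that $A-x^i$ equals its initial error plus the integral of its error term. In particular, $\|A-x^i\|\le0.02$. This holds for $i=0$, since $\sin_+(\tau-\tau_*)=0$ on $[0,\tau_*]$.

During the next half-period, $\bar A$ stays within $0.13$ of $x^i$. So $\Phi(\Pi(\bar A))=x^{i+1}-x^i$ exactly. As $\frac12\int_0^\pi\sin=1$, the main term moves $A$ by this vector, and $\|A-\bar A\|\le1.2$ throughout. During the following half-period, $A$ changes only by its error term, and $\|A-\bar A\|$ falls to at most $1.2e^{-4}+0.02<0.1$. This completes the induction.

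The bounds that defined the maximal interval are never attained, so the argument applies up to $T$. Thus $A$ follows the polygon $x^0,x^1,\dots$ to within $0.02$, one edge per period. The bound on $X_i$ for $i<q$ follows.

*The last coordinate.* Always $A_1\ge-0.02$, so $Z'>0$ near $Z=-3/2$. If the machine does not halt, then $A_1\le0.02$, and $Z'<0$ near $Z=-1/2$. If it halts and $T=\infty$, then eventually $A_1\ge0.98$ and $Z'\ge Z^2+\frac12$. This inequality has no solution on a half-line. ∎

**Proof of Theorem B:** Take a counter machine that halts on input $n$ exactly when the $n$th Turing machine halts [23]. Apply Lemma B2, and then Lemma A5 with $C_0$ as in Lemma B1. This fixes the list. For given rates, the finitely many constants involved can be built into the algorithm.

Given $n$, compute a positive rational $\rho\le\rho_1$ with

$$1/\rho\ge C_1(n+1)+\|X^{(n)}\|+2,$$

and an integer $m_0\ge\rho^{-C_0}$. Consider the initial weights for which $w_{m_0}\in\mathcal U_{m_0}$ and the ratio vector of $w_{m_0}$ is at distance less than $\rho$ from $X^{(n)}$. This set is open. It is nonempty by Lemma A5 i) and the last part of Lemma A1. It is defined by finitely many strict inequalities between computable functions. Testing all rational points in parallel, with increasing precision, therefore finds one of its elements.

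Start from any point of this set. If the machine does not halt, Lemma B2 gives $\max_i|X_i(\tau)|\le e^\tau/\rho$ up to $T$. So $T=\infty$ by Lemma A5 iv), and Lemma A5 iii) proves ii).

If the machine halts, Lemma B2 gives $T<\infty$, $|X_i(T)|\le e^T/\rho$ for $i<q$, and $X_q(T)\ge-3/2$. By Lemma A5 iv), $X_q(T)>0$. Lemma B1 proves i).

A test for strong convergence or boundedness would thus decide halting. So would an approximation of $\lim E$ to within $\delta_*/3$. Finally, given a computable bound for convergent runs, we could run the machine and the training in parallel until the machine halts or the weights exceed the bound. This too would decide halting. ∎

## V. Conclusion

For one hidden tanh neuron trained in cyclic order with rates of order $m^{-\alpha}$, $1/2<\alpha<2/3$, we have proved that online BP training can follow arbitrary bounded polynomial dynamics, and that its strong convergence is undecidable. Boundedness of the weights, the one hypothesis on the run that [1] retains, therefore cannot be replaced by an equivalent algorithmic test. Undecidability carries over to any number of hidden neurons, since additional neurons with zero weights remain at zero.

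These are worst-case results. The training sets are large and satisfy exact identities, and the initial weights are specially chosen and may be large. We make no claim about typical data or random initialization. It remains to determine whether the theorems hold for $2/3\le\alpha\le1$ in wider or deeper networks, for the logistic activation, or under random reshuffling.
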